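# Capturing MSR Consensus Networks: ⌈n/4⌉ Misbehaving Agents Suffice in (2F+1)-Robust Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-Subsequence-Reduced (MSR) algorithms with parameter $F$ protect a leaderless network against adversaries with at most $F$ members in any neighborhood. A larger coalition may be able to *capture* the network, that is, steer every other agent to a value of its choice. This paper asks how expensive a designer can make capture. If the windowed communication graphs are $(2F+1)$-robust, then in every partition of the $n$ agents into four parts, one part can capture the network. For large $n$, the best such networks require a fraction $1/4-\Theta(F^{-1/3})$ of the agents. For time-invariant networks that tolerate all $F$-local Byzantine adversaries, the optimal fraction is $1/3-\Theta(F^{-1/3})$. Periodic switching, with a period exponential in $F$, improves this to $1/3-O(F^{-1/2})$ but cannot reach $1/3$.

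## I. Introduction

In resilient consensus, agents must agree on a value although some of them misbehave. The W-MSR algorithm [2] and its sliding-window version SW-MSR [3] have each agent discard up to $F$ high and $F$ low values. The standard sufficient condition for their success against $F$-local adversaries is $(2F+1)$-robustness of the graph.

Usevitch and Panagou [1] considered what happens when the adversaries are not $F$-local. They showed that a coalition can act as a set of leaders, and drive the network anywhere, if the network is strongly $(T,t_0,2F+1)$-robust with respect to that coalition. They left the search for such coalitions to future work. Their observation raises a design question: *can a network be resilient and also hard to capture?* The two aims conflict, since the edges that carry correct information past the filters carry the coalition's value as well.

Related work gives exact conditions for following a *given* leader set [5], studies partial consensus when robustness fails [7], and relates attacks on diffusion algorithms to dominating sets [8]. Strong robustness is known to be equivalent to bootstrap percolation [6], [7], so bounds on contagious sets apply to the question. The general bound of [9] is $\sum_i\min\{1,(F+1)/(d_i+1)\}$, where $d_i$ is the in-degree of agent $i$. It guarantees only $n/2$ on $(2F+1)$-robust digraphs, because almost all their agents may have in-degree $2F+1$. Other bounds assume regularity or expansion [10], [11]. To our knowledge, the cost of capture that resilience itself permits has not been studied.

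This paper makes the following contributions for leaderless networks running SW-MSR:

- If all window graphs are $(kF+1)$-robust, some $\lceil n/(2k)\rceil$ agents capture the network. If the network is periodic and tolerates all $F$-local Byzantine adversaries, some $\lceil n/3\rceil$ agents do. Complete graphs attain both bounds.
- For large $n$, the optimal fraction is $1/(2k)-\Theta(F^{-1/3})$ in the first class. It is $1/3-\Theta(F^{-1/3})$ for the time-invariant networks in the second class.
- For large $F$ and $n$, some periodic resilient networks are harder to capture than every time-invariant resilient network.

Section II fixes notation and Section III formulates the problem. Section IV relates capture to a closure operation, Section V bounds its cost, and Section VI treats switching. Section VII discusses adversarial implications and Section VIII concludes. The Appendix analyzes the extremal graphs.

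## II. Notation

The agent set is $V=\{1,\dots,n\}$, with $n\ge2$. Digraphs have no self-loops, and $V_i$ is the set of in-neighbors of $i$. A *network* is a sequence of digraphs $D[t]$, $t\ge0$, together with a window length $T\ge0$. Its *window graph* $D^T[t]$ is the union of the $D[\tau]$ with $\max(0,t-T)\le\tau\le t$. We write $\mathcal W=\{D^T[t]:t\ge T\}$. Time-invariant networks count as periodic, and a single digraph is treated as a family with one member. Throughout, $F\ge1$.

## III. Problem Formulation

The agents in a set $A$ misbehave and may send arbitrary values along their out-edges. All other agents are *normal*. They send their states $x_i[t]\in\mathbb R$ and apply the following rule.

**Algorithm 1 (SW-MSR [1], [3]).** At time $t$, agent $i$ does the following.

1. It lists its own state and the latest value received from each in-neighbor in $D^T[t]$.
2. It discards the $F$ largest values strictly above $x_i[t]$, or all of them if there are fewer. It does the same for the smallest values strictly below $x_i[t]$.
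3. It sets $x_i[t+1]$ to a convex combination of the retained values, with all weights at least a fixed $\alpha\in(0,1)$.

**Definition 1.** The set $A$ *captures* the network if, for every $x^*\in\mathbb R$, all initial states and all admissible weights, it can make every normal state converge to $x^*$. The *capture number* $\kappa$ is the least size of such a set.

**Problem 1.** Determine how large $\kappa$ can be in a network that achieves resilient consensus.

### A. Review of Resilient Consensus Concepts

A set $X$ is *$r$-local* in a digraph if each agent outside $X$ has at most $r$ in-neighbors in $X$. It is $r$-local in a family of digraphs if it is $r$-local in every member. For networks we use the family $\mathcal W$, since the filter acts on a whole window.

A digraph is *$r$-robust* [2] if, among any two disjoint nonempty sets, one contains an agent with at least $r$ in-neighbors outside that set. Equivalently, $V$ is not the union of two proper $(r-1)$-local sets.

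**Definition 2.** A network is *resilient* if, for every $F$-local set $A\ne V$ and whatever $A$ sends, the normal states stay within their initial range and converge to a common limit.

The *closure* $\mathrm{cl}(S)$ in a family is the smallest $F$-local set containing $S$. It is obtained by repeatedly adding an agent that has $F+1$ in-neighbors in the current set, in some member of the family. Let $\mu$ be the least size of a set with closure $V$. In a single digraph, $\mathrm{cl}(S)=V$ means strong $(F+1)$-robustness with respect to $S$.

## IV. Capture in Time-Varying Graphs

This section reduces Problem 1 to combinatorics. It adapts standard contraction arguments [1]–[5], and proofs are included so that the paper is self-contained.

Fix $s\ge T$, $h\ge0$, and an upper bound $M$ on all values retained by normal agents at times $t\ge s$. An agent is *low from* $u\ge s$ if, at each time $t\ge u$, its state is at most $M-\alpha^{t-s}h$. For a misbehaving agent, this bound is instead required of every value it sends.

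**Lemma 1.** Let $i$ be a normal agent.

1. If $u\ge s$ and $x_i[u]\le M-\alpha^{u-s}h$, then $i$ is low from $u$.
2. If $t-T\ge s$ and $i$ has $F+1$ in-neighbors in $D^T[t]$ that are low from $t-T$, then $i$ is low from $t+1$.

*Proof.* If $i$ retains a value at most $y=M-\alpha^{t-s}h$ at time $t$, then $x_i[t+1]\le M-\alpha^{t+1-s}h$. An agent always retains its own state, which proves 1). In 2), the $F+1$ listed values are at most $y$. Either $x_i[t]\le y$, or all of them lie strictly below $x_i[t]$ and one is retained. ∎

**Theorem 1.**

(a) Suppose $D^T[t]=D^*$ on a set of times of positive upper density. If $\mathrm{cl}(A)=V$ in $D^*$, then $A$ captures the network.

(b) In a periodic network, $A$ captures the network if and only if $\mathrm{cl}(A)=V$ in $\mathcal W$.

*Proof.* For sufficiency, let $A$ always send $x^*$. Let $M[s]$ be the maximum of $x^*$ and the normal states during $[s-T,s]$. It is nonincreasing in $s$. Apply Lemma 1 with $M=M[s]$ and $h=M[s]-x^*$, so that $A$ is low from $s$.

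Start with $X=A$ and $u=s$. While $X\ne V$, take the first $t\ge u+T$ at which $X$ is not $F$-local in $D^T[t]$. Add to $X$ an agent that witnesses this, and set $u=t+1$. By Lemma 1, all of $X$ is low from $u$ at every stage.

We claim there is a constant $K$ such that, for arbitrarily large $s$, the procedure ends with $u\le s+K-T$. In (b), each stage takes at most $T+1$ steps plus one period. In (a), for some $L$ there are arbitrarily late intervals of length $L$ in which $D^*$ occurs at least $n(T+1)$ times. Otherwise the upper density would be at most $n(T+1)/L$ for every $L$. Let $s+T$ be the start of such an interval. Each stage passes at most $T+1$ occurrences of $D^*$, which proves the claim.

For these $s$ we obtain
$$M[s+K]-x^*\le(1-\alpha^K)(M[s]-x^*).$$
Hence $M[s]\to x^*$. The minimum is treated symmetrically.

For necessity in (b), suppose $X=\mathrm{cl}(A)\ne V$. Let $M'$ be the largest initial state outside $X$. By induction on time, an agent outside $X$ receives values above $M'$ only from its at most $F$ in-neighbors in $X$, and discards them. So no target $x^*>M'$ can be reached. ∎

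A *split* consists of an $F$-local set $A$ and disjoint nonempty sets $C_1,C_2\subseteq V\setminus A$ with the following property. In every member of $\mathcal W$, each agent of $C_j$ has at most $F$ in-neighbors in $V\setminus(A\cup C_j)$.

**Lemma 2** (cf. [2], [4]). A periodic network is resilient if and only if it has no split.

*Proof.* Given a split, start $C_1$ at $0$ and $C_2$ at $1$. Let $A$ send $0$ to $C_1$ and $1$ to $C_2$. Neither set ever moves.

Suppose there is no split, and let $A\neq V$ be $F$-local. Let $[m,M]$ be the range of the normal states during $[\max(0,s-T),s]$. Values outside this range are discarded from time $s$ on. For $s\ge T$, put $h=(M-m)/2$ and define *high* symmetrically to low. Every normal agent is low or high from $s$.

Let $C_1$ be the set of normal agents not yet shown to be low, and $C_2$ the set not yet shown to be high. These sets are disjoint. While both are nonempty, $(A,C_1,C_2)$ is not a split, so Lemma 1 shrinks one of them within a bounded time. One of them therefore becomes empty. It follows that $M-m$ contracts by a factor $1-\alpha^K/2$ every $K$ steps, for some constant $K$. ∎

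## V. The Cost of Capture

### A. A Covering Property

**Definition 3.** Let $q\ge2$. A family of digraphs is *$q$-uncoverable* if $V$ is not the union of $q$ or fewer proper $F$-local sets.

Conditions of this form are familiar from the general adversary structures of Hirt and Maurer [12]. They are useful here because the sets that the filter tolerates are exactly the sets at which a coalition's influence stops spreading.

**Lemma 3.**

(a) A $(kF+1)$-robust digraph is $2k$-uncoverable.

(b) The family $\mathcal W$ of a resilient periodic network is $3$-uncoverable.

*Proof.* Suppose otherwise, and take a cover by as few proper $F$-local sets as possible.

(a) Divide the cover into two nonempty groups of at most $k$ sets each. The union of each group is $kF$-local, and it is proper by minimality. This contradicts robustness.

(b) Let the cover be $X_1,X_2,X_3$, with $X_3=\emptyset$ if two sets suffice. Put $A=X_3$ and $C_j=V\setminus(X_j\cup X_3)$ for $j=1,2$. These two sets are disjoint, and they are nonempty by minimality. Since $V\setminus(A\cup C_j)\subseteq X_j$, this is a split. ∎

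**Lemma 4.** In a $q$-uncoverable family, the following hold.

1. Among any $q$ sets covering $V$, one has closure $V$.
2. If $R\subseteq\mathrm{cl}(S)\setminus S$, then $\mu\le\max\{|S|,\lceil(n-|R|)/q\rceil\}$.
3. If $C\neq\emptyset$ and $V\setminus C$ is $F$-local, then $\mathrm{cl}(C)=V$.
4. Every agent has at least $F+1$ in-neighbors in some member of the family.

*Proof.* If the closures of $q$ sets cover $V$, they cannot all be proper. This gives 1). For 2), divide $V\setminus R$ into $q$ parts of at most the stated size, one of which contains $S$. Their closures cover $V$. For 3), note that $\mathrm{cl}(C)$ and $V\setminus C$ cover $V$. If 4) failed at $v$, then $\{v\}$ and $V\setminus\{v\}$ would both be $F$-local. ∎

**Theorem 2.** Suppose that either

(a) every member of $\mathcal W$ is $(kF+1)$-robust, and $q=2k$; or

(b) the network is periodic and resilient, and $q=3$.

Then in every partition of $V$ into $q$ parts, one part captures the network. In particular, $\kappa\le\lceil n/q\rceil$. The complete graph on $qF+1$ agents satisfies the hypothesis and attains equality.

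*Proof.* There are finitely many digraphs on $V$, so some window graph $D^*$ occurs with positive upper density. Apply Lemma 3, Lemma 4.1 and Theorem 1, using $D^*$ in case (a) and $\mathcal W$ in case (b).

In a complete graph, a proper $r$-local set has at most $r$ elements. For $n=qF+1$ this gives $\kappa=F+1=\lceil n/q\rceil$, and it gives $(kF+1)$-robustness when $q=2k$. A split would cover $V$ by the sets $A$, $V\setminus(A\cup C_1)$ and $V\setminus(A\cup C_2)$, each of size at most $F$. This is impossible when $n=3F+1$. ∎

### B. Large Networks

Large networks cannot attain the fraction $1/q$. The next theorem, the main result of this paper, determines the order of the shortfall.

For $q=2k$, let $\kappa_q(n,F)$ be the largest capture number of an $n$-agent network in which every member of $\mathcal W$ is $(kF+1)$-robust. Let $\kappa_3(n,F)$ be the largest capture number of a time-invariant resilient network on $n$ agents.

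**Theorem 3.** Let $q$ be even or equal to $3$. There are constants $c_1,c_2>0$, depending only on $q$, such that for all $F\ge1$ and $n\ge n_0(q,F)$,
$$\frac1q-c_2F^{-1/3}\;\le\;\frac{\kappa_q(n,F)}{n}\;\le\;\frac1q-c_1F^{-1/3}.$$
The lower bound is achieved by time-invariant undirected graphs.

The lower bound is proved in the Appendix. For the upper bound, Lemma 4.2 shows that it is enough to find a set of density slightly below $1/q$ whose closure gains order $F^{-1/3}n$ agents. We begin with a cruder estimate.

**Lemma 5.** Every $q$-uncoverable family satisfies
$$\mu\le \frac nq-\frac{n}{2q^2(F+1)}+2 .$$

*Proof.* For each $v$, use Lemma 4.4 to choose a set $N_v$ of $F+1$ in-neighbors in one member of the family. The undirected graph joining each $v$ to $N_v$ has at most $(F+1)n$ edges. By Turán's theorem it has an independent set of size at least $n/(2F+3)$. Choose an independent set $R$ of size $\lfloor n/(2q(F+1))\rfloor$. Apply Lemma 4.2 to $S=\bigcup_{v\in R}N_v$, which is disjoint from $R$ and has size at most $n/(2q)$. ∎

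Put $\Delta=q(F+1)$ and $\lambda=\sqrt{2\ln F}$. The next lemma orders the agents so that each one can be reached from its predecessors and slightly more than a $1/q$ share of its other in-neighbors.

**Lemma 6.** Let $F$ be sufficiently large in terms of $q$, and let $D$ be a $q$-uncoverable digraph. There are a set $H$ with $|H|\le\Delta n/F^2$, an ordering of $V\setminus H$, and sets $N_v\subseteq V_v$ of size $b_v\le\Delta$ with the following properties. Here $Q_v$ denotes $H$ together with the predecessors of $v$.

1. Every $Y\supseteq Q_v$ with $|Y\cap N_v|\ge b_v/q+\lambda\sqrt{b_v}$ contains at least $F+1$ in-neighbors of $v$.
2. If $b_v<\Delta$, then $V_v\subseteq Q_v\cup N_v$.

*Proof.* Call an agent *small* if its in-degree is less than $\Delta$. Let $H$ be the set of agents with more than $F^2$ small out-neighbors. Counting edges gives $|H|\le\Delta n/F^2$. First list the agents outside $H$ that are not small, taking any $\Delta$ in-neighbors as $N_v$. Both properties hold for them.

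Let $U\ne\emptyset$ be the set of agents outside $H$ not yet listed. For $v\in U$, put $a_v=|V_v\setminus U|$ and $b_v=|V_v\cap U|$. It suffices to find $v\in U$ with
$$a_v+b_v/q+\lambda\sqrt{b_v}\ge F+1, \tag{1}$$
since we can then list $v$ next, with $N_v=V_v\cap U$, and repeat.

Suppose (1) fails throughout $U$. Color the agents of $U$ independently and uniformly with $q$ colors. Call $v$ *bad* if some color occurs more than $b_v/q+\lambda\sqrt{b_v}$ times on $V_v\cap U$. By Hoeffding's inequality, this has probability at most $qe^{-2\lambda^2}=qF^{-4}$. Each such event shares variables with at most $\Delta F^2$ others. For large $F$ we have $e\,qF^{-4}(\Delta F^2+1)\le1$, so the Lovász Local Lemma [13] gives a coloring with no bad agent.

Let $X_j$ consist of $V\setminus U$ and the $j$th color class. Since (1) fails, every agent of $U$ has at most $F$ in-neighbors in $X_j$. Thus $X_j$ is $F$-local, and it is proper by Lemma 4.4. The sets $X_1,\dots,X_q$ cover $V$, which is a contradiction. ∎

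The second ingredient is a set that is sparse overall but dense on many prescribed neighborhoods. Its use of random signs is in the spirit of the "unbalancing lights" argument [13].

**Lemma 7.** Let $0<\beta\le1$ and $b\ge1/\beta$. Put $\eta=1/(128q\sqrt{\beta b})$, and suppose $n\ge400b/\eta^2$. Let $B'\subseteq V$ satisfy $0<|B'|\le\beta n$. For each $v\in B'$, let $N_v\subseteq V\setminus\{v\}$ satisfy $7/\eta^2\le|N_v|\le b$.

Then there is a set $X$ with $|X|\le(1/q-\eta/2)n$ such that at least $|B'|/48$ agents $v\in B'$ satisfy
$$v\notin X,\qquad |X\cap N_v|\ge(1/q+\eta/2)|N_v|. \tag{2}$$

*Proof.* Call $u$ *heavy* if it lies in more than $16\beta b$ of the sets $N_v$, and *light* otherwise. At most $n/16$ agents are heavy. Choose independent uniform signs $\sigma_v=\pm1$ for $v\in B'$, and define
$$Z_u=\sum_{v:\,u\in N_v}\sigma_v,\qquad \ell=16\sqrt{\beta b},\qquad g(z)=4\eta\max\{-\ell,\min\{\ell,z\}\}.$$
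Then $|g|\le1/(2q)$. Given the signs, place each agent $u$ in $X$ independently with probability
$$\pi_u=\begin{cases}1/q+\eta,&u\text{ heavy},\\ 1/q-\eta+g(Z_u),&u\text{ light}.\end{cases}$$
These probabilities lie in $[0,3/4]$.

We first bound the probability of (2) for a fixed $v$. For light $u\in N_v$, put $Y_u=Z_u-\sigma_v$. Write $g(y+1)=g_e(y)+g_o(y)$, where
$$g_e(y)=\tfrac12\big(g(y+1)-g(y-1)\big),\qquad g_o(y)=\tfrac12\big(g(y+1)+g(y-1)\big).$$
The function $g_o$ is odd. The function $g_e$ is nonnegative and equals $4\eta$ when $|y|\le\ell-1$.

Since $\mathbb E Y_u^2\le\ell^2/16$ and $\ell-1\ge3\ell/4$, we have $\Pr(|Y_u|>\ell-1)\le1/9$. Let $E$ be the event that at least half of the light $u\in N_v$ have $|Y_u|\le\ell-1$. Markov's inequality gives $\Pr(E)\ge7/9$.

Reversing all signs preserves $E$ and negates $\sum g_o(Y_u)$, where the sum is over light $u\in N_v$. Neither $E$ nor this sum depends on $\sigma_v$. So, with probability at least $7/36$, the event $E$ holds, the sum is nonnegative, and $\sigma_v=1$. In that case
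$$\sum_{u\in N_v}\pi_u\ge(1/q+\eta)|N_v|.$$

Given such signs, Chebyshev's inequality shows that the second condition in (2) fails with probability at most $1/(\eta^2|N_v|)\le1/7$. Independently, $v\notin X$ with probability at least $1/4$. Hence (2) has probability at least $\frac7{36}\cdot\frac67\cdot\frac14=\frac1{24}$. Consequently, with probability at least $1/48$, condition (2) holds for at least $|B'|/48$ agents.

We next bound $|X|$. By symmetry $\mathbb E g(Z_u)=0$, so $\mathbb E|X|\le(1/q-7\eta/8)n$. Changing one sign changes $\sum_u\pi_u$ by at most $8\eta b$. The Efron–Stein inequality then gives
$$\operatorname{Var}|X|\le n/4+16\beta n\eta^2b^2\le bn .$$
Therefore
$$\Pr\big(|X|>(1/q-\eta/2)n\big)\le\frac{64b}{9\eta^2n}<\frac1{48},$$
and some outcome has both required properties. ∎

*Proof of the upper bound in Theorem 3.* As in the proof of Theorem 2, it suffices to bound $\mu$ for a single $q$-uncoverable digraph. Lemma 5 handles any finite set of values of $F$, so let $F$ be large in terms of $q$. Put
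$$\beta=\frac{1}{100\,q\,(F+1)^{1/3}},\qquad\text{so that}\qquad \frac1{q\sqrt{\beta\Delta}}=1000\beta .$$

Apply Lemma 6, and note that $|H|\le\beta n$. Let $B$ consist of the first $\lfloor\beta n\rfloor$ agents in the ordering. Divide $B$ into four classes according to which of the following intervals contains $b_v$:
$$[0,\Delta^{1/4}],\quad(\Delta^{1/4},\Delta^{1/2}],\quad(\Delta^{1/2},\Delta^{3/4}],\quad(\Delta^{3/4},\Delta].$$
Let $B'$ be a largest class. We show that either $\mu\le\beta n$, or there are sets $S$ and $R$ with
$$R\subseteq\mathrm{cl}(S)\setminus S,\qquad |S|\le(1/q-\beta)n,\qquad |R|\ge|B|/192. \tag{3}$$

*Case 1: $B'$ is the first class.* Take $R=B'$ and $S=\big(H\cup B\cup\bigcup_{v\in R}N_v\big)\setminus R$. For large $F$,
$$|S|\le(2+\Delta^{1/4})\beta n\le(1/q-\beta)n.$$
Let $C=R\setminus\mathrm{cl}(S)$. If $C$ is empty, then (3) holds. Otherwise, by Lemma 6.2, all in-neighbors of an agent of $C$ lie in $S\cup R\subseteq\mathrm{cl}(S)\cup C$. At most $F$ of them lie in $\mathrm{cl}(S)$. Hence $V\setminus C$ is $F$-local, and Lemma 4.3 gives $\mu\le|C|\le\beta n$.

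*Case 2: $B'$ is another class.* Let $b$ be the upper endpoint of its interval, and define $\eta$ as in Lemma 7. Then $\eta\ge1000\beta/128>6\beta$. For large $F$, we also have $\beta b\ge\beta\Delta^{1/2}\ge1$ and
$$\eta^2b_v\ge\frac{\Delta^{-1/4}}{2^{14}q^2\beta}\ge\max\{7,4\lambda^2\}\qquad(v\in B'),$$
because the middle expression has order $F^{1/12}$. So Lemma 7 applies for large $n$.

Take the set $X$ it provides, let $R$ be the set of agents of $B'$ satisfying (2), and put $S=(X\cup H\cup B)\setminus R$. Then $|S|\le(1/q-3\beta)n+2\beta n$ and $S\supseteq X\cup H$. Each $v\in R$ has $|X\cap N_v|\ge b_v/q+\lambda\sqrt{b_v}$, and all its predecessors lie in $B\subseteq S\cup R$. Lemma 6.1 and induction along the ordering give $R\subseteq\mathrm{cl}(S)$. Thus (3) holds.

In all cases, using Lemma 4.2 when (3) holds, we get $\mu\le\big(1/q-\beta/(200q)\big)n$ for large $n$. ∎

## VI. Switching Networks

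By Theorem 3, time variation does not improve the order of the shortfall when every window graph is robust. The answer changes if resilience is required only of the schedule as a whole.

**Theorem 4.** Fix any window length $T\ge0$.

(a) Every resilient periodic network has $\kappa\le \dfrac n3-\dfrac{n}{18(F+1)}+2$.

(b) For all sufficiently large $F$ and all $n\ge n_0(F)$, there is a resilient network of period $(12\cdot3^{F+1}+1)(T+1)$ with $\kappa\ge(1/3-6/\sqrt F)\,n$.

*Proof.* Part (a) follows from Theorem 1(b) and Lemmas 3(b) and 5.

For (b), let $D_0$ be a $d$-regular graph as in the Appendix, with $d$ even and $5F/2\le d<5F/2+2$. Let $P=12\cdot3^{F+1}$. In each of the digraphs $D_1,\dots,D_P$, give every agent a uniformly random set of $F+1$ in-neighbors, with all choices independent. Call these sets the agent's *lists*. Cycle through $D_0,\dots,D_P$, following each by $T$ steps without edges. Then $\mathcal W=\{D_0,\dots,D_P\}$.

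Put $\delta=2/\sqrt F$. With probability tending to one as $n\to\infty$, the following hold.

- **(P1)** If $W$ and $C$ are disjoint, $|W|\ge n/3$ and $|C|\ge n/10$, then some agent of $C$ has a list inside $W$.
- **(P2)** If $|Y|\le(1-\delta)n/3$, then fewer than $\delta n$ agents have a list inside $Y$.

For (P1), each list of an agent of $C$ lies in $W$ with probability at least $(1-o(1))3^{-F-1}$. The failure probability is therefore at most $3^ne^{-(1.2-o(1))n}\to0$. For (P2), an agent has a list inside $Y$ with probability at most $13e^{-\delta F}<1$. The failure probability is at most $4^n(13e^{-\delta F})^{\delta n}=e^{(\ln4+\delta\ln13-4)n}\to0$. Fix an outcome satisfying both properties.

Suppose $(A,C_1,C_2)$ is a split with $|C_1|\le|C_2|$. Each agent of $C_1$ has at most $2F$ neighbors outside $C_1$ in $D_0$. By (5) in the Appendix, $|C_1|\ge n/10$ for large $F$. Since $A$ is $F$-local, (P1) with $W=A$ forces $|A|<n/3$. Then $W=V\setminus(A\cup C_1)$ has at least $(n-|A|)/2>n/3$ elements, and (P1) contradicts the definition of a split. By Lemma 2, the network is resilient.

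Now suppose $\mathrm{cl}(A)=V$ and $|A|\le(1/3-3\delta)n$. Run the closure process until it reaches a set $Y$ of size $\lfloor(1-\delta)n/3\rfloor$. More than $2\delta n$ agents have been added. Each of them has a list inside $Y$, or belongs to the set $Z$ of agents with at least $F+1$ neighbors in $Y$ in $D_0$.

By (4) in the Appendix, $F|Z|\le d|Z|/3+2\sqrt{dn|Z|}$. Hence $|Z|=O(n/F)$, which is less than $\delta n$ for large $F$. This contradicts (P2), and Theorem 1(b) completes the proof. ∎

Since $6F^{-1/2}<c_1F^{-1/3}$ for large $F$, these networks are harder to capture than every time-invariant resilient network of the same large size. Theorem 4 does not determine the exact order of the shortfall under periodic switching. It places it between $F^{-1}$ and $F^{-1/2}$.

## VII. Adversarial Implications

Theorem 2 shows that robustness beyond what the filter needs has a price. With $F$ fixed, passing from $(2F+1)$-robustness to $(4F+1)$-robustness lowers the ceiling on $\kappa$ from $\lceil n/4\rceil$ to $\lceil n/8\rceil$. The attack also needs little information.

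**Corollary 1.** Under the hypotheses of Theorem 2, a uniformly random set of $\lceil n/q\rceil$ agents, chosen independently of the network, captures it with probability at least $1/q$. In a known time-invariant network, a capturing set of at most this size can be found with $q$ closure computations.

*Proof.* Choose a uniformly random partition into $q$ nearly equal parts, pick one part at random, and pad it randomly to size $\lceil n/q\rceil$. The resulting set is uniform. Some part satisfies the relevant condition of Theorem 1, and that condition is preserved under supersets. For the second statement, compute the closure of each part. ∎

The coalition only has to broadcast its target value. It does not need to observe the states or to send different values to different neighbors.

## VIII. Conclusion

Resilience of an MSR network limits how hard the network can be to capture. For large networks, the optimal fraction is $1/4-\Theta(F^{-1/3})$ under windowed $(2F+1)$-robustness, and $1/3-\Theta(F^{-1/3})$ under time-invariant Byzantine resilience. The sharp constants in these terms, and the exact exponent for periodic switching, remain open.

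## Appendix: Regular Expanders

Fix an even $d\ge4$. By Friedman's theorem [14], for every sufficiently large $n$ there is a simple $d$-regular graph on $n$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt d$. Let $e(X,Y)$ count the ordered adjacent pairs in $X\times Y$. The expander mixing lemma [13] gives
$$\Big|e(X,Y)-\frac{d|X||Y|}{n}\Big|\le2\sqrt{d|X||Y|}. \tag{4}$$
The spectral gap also gives $e(C,V\setminus C)\ge(d-2\sqrt d)|C|(n-|C|)/n$. So if $C\neq\emptyset$ and each of its agents has at most $r$ neighbors outside $C$, then
$$(d-2\sqrt d)\,(1-|C|/n)\le r. \tag{5}$$
These estimates are standard tools for threshold processes on expanders; see [10], [11].

*Proof of the lower bound in Theorem 3.* By increasing $c_2$, we may assume that $F$ is large. Let $d$ be the least even integer with $d-12\sqrt d>qF$, so that $d=qF+O(\sqrt F)$. Use a graph as above as a time-invariant network.

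If $q=2k$, then (5) with $r=kF$ shows that the complement of every proper $kF$-local set has more than $n/2$ elements. No two such complements are disjoint, so the graph is $(kF+1)$-robust.

If $q=3$, suppose $(A,C_1,C_2)$ is a split. By (5) with $r=2F$, both $C_1$ and $C_2$ have more than $n/3$ elements. Combining $e(C_1,C_2)\le F|C_1|$ with (4) gives
$$F\ge\frac{d|C_2|}n-2\sqrt{d\,|C_2|/|C_1|}\ge\frac d3-4\sqrt d>F,$$
a contradiction. By Lemma 2, the network is resilient.

Finally, let $\mathrm{cl}(A)=V$. We may assume $|A|\le n/q$. Put $\delta=F^{-1/3}$, and let $R$ consist of the first $m=\lceil\delta n\rceil$ agents added by the closure process. Each has more than $F$ neighbors in $A\cup R$, so (4) gives
$$Fm\le e(A\cup R,R)\le\frac{d(|A|+m)m}{n}+2\sqrt{dnm}.$$
Dividing by $dm$ yields
$$\frac{|A|}{n}\ge\frac Fd-\frac mn-\frac{2}{\sqrt{d\delta}}\ge\frac1q-O(F^{-1/2})-4F^{-1/3}.$$
Theorem 1(b) now gives the required bound on $\kappa$. ∎
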